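# SQUARE-ROOT REGRET FOR ONLINE CONVEX QUANTILE OPTIMIZATION WITHOUT DENSITY OR MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study black-box minimization of a $\varphi$-quantile over $d$ decision variables when every output counts, including those generated during the search. Regret is the accumulated shortfall, relative to $\varphi$, in the probability that the output is at most the optimal quantile plus a tolerance. Apart from independent sampling, we assume only that the quantile functions are bounded and convex at the levels in a band $[\varphi-b,\varphi]$. We give a simultaneous perturbation algorithm that is not told the optimal value and, with high probability, has regret $\widetilde O(d^{3/2}\sqrt{pT}+d^3(p+b)/b^2)$ over $T$ periods, where $p=1-\varphi$. The tolerance enters only through logarithms. For $\varphi\ge1/2$ and small tolerances, lower bounds show that the dependence on $T$, $p$, and $b$ is optimal up to logarithmic factors. A gap of $\sqrt d$ remains in the leading term.

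## 1 INTRODUCTION

Consider a stochastic system that is tuned while it operates. In period $t$, a decision $\theta_t$ is selected from a known convex set $\Theta\subset\Re^d$, and a cost $Y_t$ is drawn from an unknown cumulative distribution function (c.d.f.) $F(\cdot;\theta_t)$. Write $q(\theta;u)=\inf\{y:F(y;\theta)\ge u\}$ for the $u$-quantile of the output $Y(\theta)$. Given a level $\varphi\in(0,1)$ with tail probability $p=1-\varphi$, the benchmark is

$$q^*=\inf_{\theta\in\Theta}q(\theta;\varphi).\tag{1}$$

For any tolerance $\eta>0$, an operator who knew $F$ could keep a fraction $\varphi$ of the outputs at or below $q^*+\eta$. We ask how closely this can be matched when neither $F$ nor $q^*$ is known. Define the *shortfall* of a decision and the *regret* by

$$r(\theta)=\big(\varphi-F(q^*+\eta;\theta)\big)_+,\qquad R_T=\sum_{t=1}^T r(\theta_t).\tag{2}$$

The expected number of outputs above $q^*+\eta$ is then at most $pT+E[R_T]$.

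Work on black-box quantile optimization has concentrated on the quality of the final solution. Kibzun and Matveev (2012) take finite differences of order statistics. Song, Hu, and Fu (2023), whose paper is our starting point, observe that the c.d.f. gradient already gives a descent direction. Their algorithm QO-TSP combines a simultaneous perturbation (SP) estimate of that gradient with a recursively updated threshold. Its mean absolute error after $k$ iterations is $O(k^{-2/7})$ under smoothness, strong convexity, and two-sided density bounds. They leave open how to choose its problem-dependent step-sizes. Related recursions appear in Hu et al. (2025), Jiang et al. (2025), and Cao et al. (2026). A guarantee on the final solution does not account for the outputs produced along the way. For example, on a strongly convex problem with a density bounded below, perturbations of size $k^{-1/7}$, as in QO-TSP, alone cause regret of order $T^{5/7}$ when $\eta\le1/T$.

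The bandit literature does account for these outputs. For finitely many decisions, Szörényi et al. (2015) study quantile regret on the probability scale, and Cassel et al. (2018) study criteria of the empirical output distribution. On a continuum, Torossian et al. (2019) optimize quantiles by hierarchical partitioning, whose worst-case cost is exponential in $d$. For convex *means*, Agarwal et al. (2013) obtain regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$, and Lattimore and György (2023) obtain $\widetilde O(d^{3/2}\sqrt T+d^3)$ for unconstrained Lipschitz problems. Cardoso and Xu (2019) treat the conditional value-at-risk of bounded convex losses.

The results for convex bandits do not apply to (2), because $r$ need not be convex or continuous. A decision whose quantile is only $2\eta$ above the optimum can have shortfall $\varphi$, and this cannot be recognized without knowing $q^*$ very accurately. A good offline method is not enough either. If it reaches shortfall $\epsilon$ with about $\epsilon^{-2}$ observations, then searching first and committing afterwards guarantees only regret of order $\min_\epsilon(\epsilon^{-2}+\epsilon T)\asymp T^{2/3}$. Proposition 1 gives a family with quasi-convex quantiles that is easy offline and on which regret of order $T^{2/3}$ is unavoidable.

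We show that convexity removes this barrier. Suppose that outputs are sampled independently and that $q(\cdot;u)$ is bounded and convex for $u\in[\varphi-b,\varphi]$. Then our algorithm achieves, with high probability,

$$R_T=\widetilde O\Big(d^{3/2}\sqrt{pT}+d^3\,\frac{p+b}{b^2}\Big)$$

(Theorem 1). Here $\widetilde O$ hides powers of logarithms, including that of $1/\eta$. The output may be discrete, may have no mean, and may have a noise level that vanishes at the optimum. No step-size depends on a density or a curvature. For fixed $d$, $\varphi\ge1/2$, and small $\eta$, neither term can be improved by more than logarithmic factors, apart from the trivial bound $R_T\le T$ (Theorem 3). We know of no earlier square-root regret bound for this class of problems.

The main new ingredient is a threshold that approaches $q^*$ from below in polylogarithmically many steps, while large samples are taken only at decisions already certified to have a small shortfall. Several components have precedents. Level-set methods approach an optimal value from one side by convexity (Aravkin et al. 2019), and multi-fidelity bandits screen with cheap measurements first (Kandasamy et al. 2016). Our inner search uses the logarithmic transformation of Lee and Valiant (2016), who gave a polynomial algorithm for random star-convex functions with a common minimizer. Its shrunken sampling distribution and quadratic updates draw on Bubeck et al. (2021) and Lattimore and György (2023).

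Section 2 motivates and describes the algorithm. Section 3 proves the regret bound and derives its consequences. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 A SCREENED SP ALGORITHM FOR ONLINE QUANTILE OPTIMIZATION

Let $\|\cdot\|$ be the Euclidean norm. We take $\Theta$ to be compact and convex with $\{\|x\|\le1\}\subset\Theta\subset\{\|x\|\le D\}$, and we write $\|x\|_\Theta=\inf\{s>0:x\in s\Theta\}$. Outputs are scaled so that the quantiles in the band lie in $[0,1]$. Given a horizon $T\ge2$, a band width $b\in(0,\varphi)$, and $\eta,\delta\in(0,1)$, set

$$J=\lceil\log_2T\rceil,\qquad \eta_0=\frac{\eta}{2J+2},\qquad L=50+\Big\lceil20\log\frac{dDT}{\eta_0\delta}\Big\rceil,\qquad K=8L.$$

For $\epsilon\in[0,b]$, let $q_\epsilon(\theta)=q(\theta;\varphi-\epsilon)$. This is nonincreasing in $\epsilon$, and

$$q_\epsilon(\theta)\le q^*+\eta\quad\Longrightarrow\quad r(\theta)\le\epsilon.\tag{3}$$

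Suppose that we hold a threshold $y\le q^*+\eta$. By (3), a decision with $q_\epsilon(\theta)\le y$ can be sampled $\epsilon^{-2}$ times at regret at most $\epsilon^{-1}$. We therefore examine a decision at successively smaller values of $\epsilon$ and abandon it as soon as it fails a comparison with the threshold.

A *reading* at $\theta$ on a window $W=[\epsilon',\epsilon'']\subset[0,b]$ applies $\theta$ for

$$n(W)=\big\lceil 10L(p+\epsilon'')/(\epsilon''-\epsilon')^2\big\rceil\tag{4}$$

periods and returns the $\lceil n(W)(\varphi-\bar\epsilon)\rceil$th smallest output, where $\bar\epsilon$ is the midpoint of $W$. We use the windows $W_j=[\epsilon_{j+1},\epsilon_j]$, where $\epsilon_j=2^{1-j}b$ for $j\ge1$. Each is divided into $K$ equal pieces

$$W_{j,i}=[\epsilon_{j,i},\epsilon_{j,i+1}],\qquad\epsilon_{j,i}=(1+i/K)\epsilon_{j+1},\qquad i=0,\dots,K-1.$$

The difficulty is to raise $y$ without passing $q^*+\eta$. Suppose that an incumbent $\bar\theta$ has a quantile of at most $y-\alpha$ at a coarse level and at most $y+\beta$ at a finer level, where $\alpha\le\beta$. If $q^*<y+\alpha/8$, consider the midpoint between $\bar\theta$ and a near-optimal decision. By convexity it still passes the coarse comparison, and it nearly halves $\beta$. A search restricted to screened decisions therefore makes progress whatever its outcome. Either it reduces $\beta$, or it shows that $y$ can be raised by $\alpha/8$, which enlarges the margin $\alpha$.

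Specifically, in round $i$ of stage $j$, a candidate $x\in\Re^d$ faces the tests

$$
\begin{aligned}
h_0(x)&=1+32(\|x\|_\Theta-1)/\alpha,\\
h_l(x)&=3/2+4(\hat q_l(x)-y)/\alpha,\qquad l=1,\dots,j,\\
h_{j+1}(x)&=-5/2+4(\hat q_{j+1}(x)-y)/\beta .
\end{aligned}\tag{5}
$$

Here $\hat q_l(x)$ is a fresh reading on $W_l$ if $l<j$, on $W_{j,i}$ if $l=j$, and on $W_{j+2,i}$ if $l=j+1$. The middle line is absent when $j=0$. Test $l$ is passed if $h_l(x)\le1$. Thus the three lines ask whether $x\in\Theta$, whether $\hat q_l(x)\le y-\alpha/8$, and whether $\hat q_{j+1}(x)\le y+7\beta/8$.

The tests are run in order until one fails, so an infeasible candidate is never applied. If all are passed, $x$ is *accepted* and has score $H(x)=0$. If the first failure is at test $l$, the score is

$$H(x)=\lambda\big[10L(j+1-l)+\min\{\log h_l(x),10L\}\big],\qquad\lambda=\frac1{10L^2}.\tag{6}$$

This lies in $(0,1]$ because $j+2\le J+2\le L$.

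The search for an acceptable candidate uses the constants

$$\omega=4\sqrt{dL},\qquad c=\frac1{16L\sqrt d},\qquad\gamma=\frac{c\lambda}{80\omega^2},\qquad\chi=\gamma^2\omega^2,\qquad\kappa=\chi e^{-2L},$$

and the following quadratic function of $z\in\Re^d$:

$$S(\Delta,z)=-\big[1+c^2(1+d-\|\Delta\|^2)\big]\Delta^\top z+c\big[\|z\|^2-(\Delta^\top z)^2-d+\|\Delta\|^2\big].\tag{7}$$

**SP Search**

*Step 0*: Let $\pi_0$ be the $N(0,e^{2L}I_d)$ density, and set $k_{\max}=\lceil8dL/\chi\rceil$.

*Step 1*: For $k=0,\dots,k_{\max}-1$, write $\pi_k=N(\mu_k,B_kB_k^\top)$, draw $\Delta_k\sim N(0,I_d)$, and obtain the score $H_k$ of $x_k=\mu_k+cB_k\Delta_k$. If $H_k=0$, return $x_k$. Otherwise set $\widetilde H_k=H_kI\{\|\Delta_k\|\le\omega\}$ and

$$\pi_{k+1}(x)\ \propto\ \pi_k(x)\exp\Big(\gamma\widetilde H_k\,S\big(\Delta_k,B_k^{-1}(x-\mu_k)\big)-\frac\kappa2\|x\|^2\Big).\tag{8}$$

*Step 2*: If no candidate was accepted, report failure.

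Since $2\gamma c<1$, every $\pi_k$ is Gaussian with inverse covariance at least $\kappa I_d$, so (8) is a closed-form matrix update. Its leading effect on the mean is $\mu_{k+1}\approx\mu_k-\gamma H_kB_k\Delta_k$, a one-measurement SP step in the sense of Spall (1997). The complete algorithm, quantile optimization via screened simultaneous perturbation (QO-SSP), is as follows. It is interrupted once $T$ periods have elapsed.

**QO-SSP**

*Step 0*: Set $y=0$ and $\bar\theta=0$.

*Step 1*: For each stage $j=0,\dots,J$, set $\alpha=\eta_0$ and $\beta=1$. While $\beta>\eta_0$, perform rounds $i=0,1,\dots$, each consisting of one SP Search with the tests (5) and one update:

$$(\bar\theta,\alpha,\beta)\leftarrow(x,\ \alpha/8,\ 7\beta/8)\quad\text{if the search returns }x,\tag{9}$$

$$(y,\alpha,\beta)\leftarrow\big(y+\alpha/8,\ \min\{9\alpha/8,\beta-\alpha/8\},\ \beta-\alpha/8\big)\quad\text{if it fails.}\tag{10}$$

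At the end of the stage, set $y\leftarrow y+2\eta_0$.

*Step 2*: Apply $\bar\theta$ in any remaining periods.

## 3 REGRET PROPERTIES OF QO-SSP

The analysis rests on two conditions.

***A1.*** *Conditionally on $\theta_t$ and the past, $Y_t$ has c.d.f. $F(\cdot;\theta_t)$.*

***A2.*** *For every $u\in[\varphi-b,\varphi]$, the function $q(\cdot;u)$ is convex on $\Theta$ and takes values in $[0,1]$.*

A2 does not restrict the other levels, and the outputs may be unbounded. Any known range can replace $[0,1]$ by rescaling, which affects only $L$. The convexity requirement holds in the following cases.

- The output is $Y(\theta)=m(\theta)+s(\theta)X$, where $m$ and $s\ge0$ are convex and the $(\varphi-b)$-quantile of $X$ is nonnegative. This includes test problems 2 and 4 of Song et al. (2023), with normal or Cauchy noise.
- The output is $Y(\theta)=g(\theta,X)$, where $g$ is jointly convex and $X$ has a log-concave or multivariate Student distribution (Borell 1975; Prékopa 1995).
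- $F$ is twice continuously differentiable, the density is positive at $q(\theta;\varphi)$, and $q(\cdot;\varphi)$ has a positive definite Hessian throughout $\Theta$. The implicit function theorem and compactness then give convexity on some band. Thus A2 covers the smooth, strongly convex setting used for QO-TSP.

Our main result bounds the number of poor decisions at all accuracies at once, in the manner of Dann et al. (2017).

**Theorem 1** Let A1 and A2 hold, and let $\Gamma=Cd^3L^{13}$ for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, QO-SSP satisfies

$$\#\{t\le T:r(\theta_t)>\epsilon\}\le\Gamma\,\frac{p+\epsilon}{\epsilon^2}\qquad\text{for all }\epsilon\in(0,b],\tag{11}$$

and consequently, for all $t\le T$,

$$R_t\le\bar R_t:=2\sqrt{\Gamma pt}+\Gamma\Big(\frac{p+b}{b^2}+\log(et)\Big).\tag{12}$$

The algorithm changes its decision $O(d^3L^{10})$ times.

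### 3.1 Readings and the Threshold Recursion

A sample quantile is biased, but it is the exact value of a quantile function at a random level. It therefore inherits convexity.

**Lemma 1** Under A1 and A2, a reading on $[\epsilon',\epsilon'']$ can be coupled with a random convex function $\hat q$ on $\Theta$ satisfying $q_{\epsilon''}\le\hat q\le q_{\epsilon'}$, so that the reading at $\theta$ equals $\hat q(\theta)$ with conditional probability at least $1-2e^{-L}$. Given the window, $\hat q$ is independent of $\theta$ and the past.

*Proof.* Generate the $n=n(W)$ outputs as $q(\theta;U_1),\dots,q(\theta;U_n)$ with fresh uniform variables. The reading is $q(\theta;U_{(k)})$, where $k=\lceil n(\varphi-\bar\epsilon)\rceil$.

If $U_{(k)}>\varphi-\epsilon'$, then a binomial$(n,p+\epsilon')$ count exceeds $n(p+\bar\epsilon)$. If $U_{(k)}<\varphi-\epsilon''$, then a binomial$(n,p+\epsilon'')$ count is at most $n(p+\bar\epsilon)$. By Bernstein's inequality, each event has probability at most

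$$\exp\big(-n(\epsilon''-\epsilon')^2/[10(p+\epsilon'')]\big)\le e^{-L}.$$

Let $\hat q=q(\cdot;U_{(k)})$ outside these events and $\hat q=q_{\bar\epsilon}$ on them. ∎

At most $T$ readings begin within the horizon, and $2Te^{-L}\le\delta/2$. It therefore suffices to prove Theorem 1, with failure probability $\delta/2$, for the version of QO-SSP that receives the values $\hat q(\theta)$ and runs Step 1 to completion. We work with that version through Section 3.3. We regard all test functions of an iteration as drawn, whether or not they are evaluated. They are convex, $h_0$ on $\Re^d$ and the others on $\Theta$.

**Lemma 2** Each stage has at most $K$ rounds. At the start of round $i$ of stage $j$, we have $\eta_0^{18}\le\alpha\le\beta\le1$ and

$$q_{\epsilon_{j,i}}(\bar\theta)\le y-\alpha\quad(\text{if }j\ge1),\qquad q_{\epsilon_{j+2,i}}(\bar\theta)\le y+\beta.\tag{13}$$

After the last round of stage $j$, $q_{\epsilon_{j+2}}(\bar\theta)\le y+\eta_0$.

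*Proof.* Both updates preserve $0<\alpha\le\beta\le1$. Let $\Psi=\beta^{17}/\alpha$, so that $\Psi\ge\beta^{16}$. Each round multiplies $\Psi$ by at most $8/9$:

- Under (9), the factor is $8(7/8)^{17}<8/9$.
- Under (10), if the minimum is $9\alpha/8$, the factor is at most $8/9$.
- Otherwise $\alpha>4\beta/5$. The new values of $\alpha$ and $\beta$ are equal and at most $0.9\beta$, so the factor is at most $0.9^{16}$.

Initially $\Psi=1/\eta_0$. If round $i$ takes place, then $\eta_0^{16}<\Psi\le(8/9)^i/\eta_0$. Hence $i<145\log(1/\eta_0)<K$ and $\alpha=\beta^{17}/\Psi\ge\eta_0^{18}$.

We prove (13) by induction. It holds at the start of stage 0 because $q_\epsilon\le1$. If $x$ is accepted, Lemma 1 gives $q_{\epsilon_{j,i+1}}(x)\le y-\alpha/8$ and $q_{\epsilon_{j+2,i+1}}(x)\le y+7\beta/8$, which is (13) after (9). Update (10) leaves $y+\beta$ unchanged and does not decrease $y-\alpha$. It thus preserves (13), because $q_\epsilon$ is nonincreasing in $\epsilon$.

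After the last round, $\beta\le\eta_0$, which gives the final assertion. Since $\epsilon_{j+1,0}=\epsilon_{j+2}$, adding $2\eta_0$ to $y$ yields the first inequality of (13) for the next stage. The second holds because $y\ge0$ and $\beta$ is reset to one. ∎

In particular, $\alpha/32\ge e^{-L}$. Since $\|x\|_\Theta\le\|x\|$, all tests satisfy

$$h_l(x)\le e^L\max\{1,\|x\|\}.\tag{14}$$

**Lemma 3** If $q^*<y+\alpha/8$ at the start of a round, then there is a closed ball $V\subset\Theta$ of radius $e^{-L}$ on which every realization of every test in that round is nonpositive.

*Proof.* Choose $\theta^+$ with $q_0(\theta^+)\le y+\alpha/8$, and let $\theta'=(\bar\theta+\theta^+)/2$. Convexity, (13), and $\alpha\le\beta$ give

$$q_{\epsilon_{j,i}}(\theta')\le y-7\alpha/16\quad(\text{if }j\ge1),\qquad q_{\epsilon_{j+2,i}}(\theta')\le y+9\beta/16.$$

Let $s=\alpha/16$ and $x=(1-s)\theta'+sx'$, where $\|x'\|\le1/2$. Then $\|x\|_\Theta\le1-\alpha/32$, and $q_\epsilon(x)\le q_\epsilon(\theta')+s$ for all $\epsilon\in[0,b]$.

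By Lemma 1, $\hat q_l\le q_{\epsilon_{j,i}}$ for $1\le l\le j$, and $\hat q_{j+1}\le q_{\epsilon_{j+2,i}}$. Therefore $\hat q_l(x)\le y-3\alpha/8$ and $\hat q_{j+1}(x)\le y+5\beta/8$. All tests in (5) are thus nonpositive at $x$, and these points form a ball of radius $\alpha/32\ge e^{-L}$. ∎

### 3.2 Analysis of the SP Search

Fix a round in which the ball $V$ exists, and condition on the history before that round. The score need not be convex or continuous, but it decreases along every segment leading to $V$. The function $S$ converts this property into a positive drift.

**Lemma 4** Let $B$ be invertible, $v\in V$, and $z=B^{-1}(v-\mu)$. For $\Delta\sim N(0,I_d)$ independent of the tests, put $x=\mu+cB\Delta$ and $\tau=1+c\Delta^\top z$. Then

$$E\big[H(x)S(\Delta,z)I\{\tau>0\}\big]\ge c\lambda\,E\big[\tau_+I\{H(x)>0,\ \|x\|\le e^{9L}\}\big].\tag{15}$$

*Proof.* Fix a realization of the tests, and let $x_s=v+e^{-s}(x-v)$ for $s\ge0$. Convexity and $h_l(v)\le0$ give $h_l(x_s)\le e^{-s}h_l(x)$ whenever $h_l(x)$ is defined. Every test passed at $x$ is therefore passed at $x_s$, and (6) gives $H(x_s)\le H(x)$. If $x$ first fails test $l$ and $\|x\|\le e^{9L}$, then $h_l(x)\le e^{10L}$ by (14). In that case,

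$$H(x_s)\le H(x)-\lambda s\qquad\text{for }0\le s\le\log h_l(x).\tag{16}$$

Let $\phi$ be the standard normal density on $\Re^d$. Define $G(w)=H(\mu+cBw)$, $\zeta(w)=(1+cw^\top z)_+\phi(w)$, and $w_s=z/c+e^{-s}(w-z/c)$. A change of variables gives

$$\int\frac{G(w)-G(w_s)}s\,\zeta(w)\,dw=\int G(w)\,\frac{\zeta(w)-e^{sd}\zeta(w_{-s})}s\,dw.$$

Let $s\downarrow0$. The left integrand is nonnegative. By Fatou's lemma and (16), the lower limit of the left side is at least $1/c$ times the right side of (15).

The function $\zeta$ is Lipschitz, and both it and its gradient have Gaussian decay. By dominated convergence, the right side tends to

$$\int G(w)\big[-d\,\zeta(w)-\nabla\zeta(w)^\top(w-z/c)\big]dw.$$

The bracket vanishes where $1+cw^\top z<0$. Where $1+cw^\top z>0$, it equals

$$\big[(1+cw^\top z)(\|w\|^2-d-w^\top z/c)-cw^\top z+\|z\|^2\big]\phi(w)=S(w,z)\phi(w)/c.$$

Averaging over the tests proves (15). ∎

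**Lemma 5** If $q^*<y+\alpha/8$ at the start of a round, then the SP Search fails with conditional probability at most $e^{-2L}$.

*Proof.* We use $L\ge50$, $\max\{d,D\}\le e^L$, $c\omega=1/(4\sqrt L)$, and $\chi^{-1/2}=51200\,dL^{7/2}$. Let $\mathcal V$ consist of the $2d$ points obtained by moving from the center of $V$ by $\pm e^{-L}$ along the coordinate axes. Call a Gaussian density $\pi$ *admissible* if $\pi(v)\ge e^{-5dL}$ for all $v\in\mathcal V$.

*(a) Admissible densities.* Suppose that $\pi=N(\mu,BB^\top)$ is admissible. Put $\Lambda=(BB^\top)^{-1}$ and $z_v=B^{-1}(v-\mu)$. Then $\|z_v\|^2\le10dL+\log\det\Lambda$ for $v\in\mathcal V$.

The average of $\|z_v\|^2$ over $\mathcal V$ is at least $a:=e^{-2L}\operatorname{tr}(\Lambda)/d$. The arithmetic–geometric mean inequality gives $\log\det\Lambda\le2dL+d\log a$. Hence

$$a\le12dL+d\log a\le13dL+a/2.$$

It follows that $a\le26dL$ and $\log\det\Lambda\le4dL$. Therefore

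$$\|z_v\|\le\omega\quad\text{and}\quad\pi(v)\le e^{2dL}\qquad\text{for all }v\in\mathcal V.\tag{17}$$

*(b) Size of an update.* Let $\|z\|\le\omega$. Applying the triangle inequality to (7) gives $E[S(\Delta,z)^2]\le4\omega^2$. It also gives $|S(\Delta,z)|\le\omega^3\le1/\gamma$ whenever $\|\Delta\|\le\omega$.

As a function of $z$, the quantity $\gamma\widetilde H_kS(\Delta_k,z)$ has the form $g^\top z+z^\top Mz-\operatorname{tr}M$. Here $\|g\|\le2\gamma\omega$, and $M=\gamma c\widetilde H_k(I_d-\Delta_k\Delta_k^\top)$ has Frobenius norm at most $\gamma\omega\le1/4$. For standard normal $Z$,

$$
\begin{aligned}
\log E\big[e^{g^\top Z+Z^\top MZ-\operatorname{tr}M}\big]
&=\tfrac12g^\top(I_d-2M)^{-1}g-\tfrac12\log\det(I_d-2M)-\operatorname{tr}M\\
&\le\|g\|^2+2\|M\|_F^2\le6\chi.
\end{aligned}
$$

Thus the right side of (8) integrates to at most $e^{6\chi}$.

*(c) One iteration.* Condition on the past, suppose that $\pi_k$ is admissible, and fix $v\in\mathcal V$. Let $X=\gamma\widetilde H_kS(\Delta_k,z_v)$. By (b) and (17), $|X|\le1$ and $E[X^2]\le4\chi$. Since $\kappa\|v\|^2\le\chi$, on $\{H_k>0\}$ we have

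$$\pi_k(v)/\pi_{k+1}(v)\le e^{7\chi-X}\le e^{7\chi}(1-X+X^2).$$

We claim that

$$E\big[I\{H_k>0\}(1-X+X^2)\big]\le1-8\chi.\tag{18}$$

If $P(H_k=0)>1/8$, the left side is at most $7/8+2\sqrt\chi+4\chi$, and (18) follows.

Suppose instead that $P(H_k=0)\le1/8$. Since $\|B_k\|\le\kappa^{-1/2}\le e^{3L}$, the event $\|\Delta_k\|\le\omega$ implies

$$\|x_k\|=\|v+B_k(c\Delta_k-z_v)\|\le e^L+2\omega e^{3L}\le e^{9L}.$$

With $\tau=1+c\Delta_k^\top z_v$, Gaussian tail bounds give

$$P(\|\Delta_k\|>\omega)\le2^{d/2}e^{-4dL}\le e^{-3L},\qquad P(\tau\le1/2)\le e^{-2L},\qquad P(\tau\le0)\le e^{-8L}.$$

The right side of (15) is therefore at least $3c\lambda/8$. By the Cauchy–Schwarz inequality, replacing $I\{\tau>0\}$ by $I\{\|\Delta_k\|\le\omega\}$ changes the left side of (15) by at most $3\omega e^{-3L/2}\le c\lambda/8$. Hence $E[X]\ge\gamma c\lambda/4=20\chi$. Because $1-X+X^2\ge0$, the left side of (18) is at most $1-20\chi+4\chi$, which proves the claim.

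In both cases we obtain

$$E\big[I\{H_k>0\}\,\pi_k(v)/\pi_{k+1}(v)\big]\le e^{-\chi}.\tag{19}$$

*(d) Termination.* Let $N_k(v)=e^{k\chi}/\pi_k(v)$ if the first $k$ candidates are all rejected, and $N_k(v)=0$ otherwise. Stop these processes at the first inadmissible $\pi_k$. By (19), they are nonnegative supermartingales, and $N_0(v)\le e^{2dL}$.

By the maximal inequality, all $2d$ stopped processes remain at most $e^{5dL}$, except with probability at most $2de^{-3dL}\le e^{-2L}$. On that event, until a candidate is accepted, we have $\pi_k(v)\ge e^{k\chi-5dL}$ up to and including the stopping time. So no inadmissible density occurs, and (17) forces $k\chi\le7dL$. Since $k_{\max}\chi\ge8dL$, some candidate is accepted. ∎

### 3.3 Proof of Theorem 1

There are at most $(J+1)K\le8L^2$ rounds, and $8L^2e^{-2L}\le\delta/2$. By Lemma 5, with probability at least $1-\delta/2$, every use of (10) produces a threshold $y\le q^*$. The only other increases of $y$ total $2(J+1)\eta_0=\eta$. On this event, $y\le q^*+\eta$ throughout.

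Since $k_{\max}=O(d^3L^8)$, the algorithm examines $O(d^3L^{10})$ candidates, which bounds the number of decision changes. For each $l$, a candidate receives at most one reading on $W_l$ or on a piece of it. By (4), that reading lasts $O(L^3(p+\epsilon_l)/\epsilon_l^2)$ periods.

For $l\ge3$, this reading is taken only after a reading within $W_{l-1}$ or $W_{l-2}$ has returned a value below $y$. Lemma 1 then gives $q_{\epsilon_{l-2}}(x)\le y$, so $r(x)\le\epsilon_{l-2}=4\epsilon_l$ by (3). Also, $4\epsilon_l>b$ for $l\le2$.

Hence, for any $\epsilon\le b$, a candidate with $r(x)>\epsilon$ receives readings only within windows $W_l$ with $\epsilon_l>\epsilon/4$. Their lengths sum geometrically to $O(L^3(p+\epsilon)/\epsilon^2)$. Multiplying by the number of candidates proves (11) for the periods spent in Step 1.

By Lemma 2 and (3), the decision in Step 2 has shortfall at most $\epsilon_{J+2}\le1/T$. It contributes to (11) only when $\epsilon<1/T$, and then the right side of (11) exceeds $T$.

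Finally, write $R_t=\int_0^1\#\{s\le t:r(\theta_s)>\epsilon\}\,d\epsilon$. Bound the integrand by $t$ for $\epsilon\le\sqrt{\Gamma p/t}+1/t$. For larger $\epsilon$, use (11) at $\min\{\epsilon,b\}$. Integration gives (12). ∎

### 3.4 Consequences

The first consequence concerns the outputs actually produced.

**Corollary 1** Under A1 and A2, with probability at least $1-2\delta$,

$$\#\{s\le t:Y_s>q^*+\eta\}\le pt+2\bar R_t\qquad\text{for all }t\le T.$$

On this event, for every $0<\varphi_0\le\varphi-2\bar R_T/T$, the sample $\varphi_0$-quantile of $Y_1,\dots,Y_T$ is at most $q^*+\eta$.

*Proof.* On the event of Theorem 1, the conditional exceedance probabilities up to time $t$ sum to at most $m_t=pt+\bar R_t$. So do the conditional variances. Freedman's (1975) inequality bounds by $e^{-\ell}$ the probability that a martingale with increments at most one exceeds $\sqrt{2m\ell}+\ell$ while its total conditional variance is at most $m$.

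Take $m=m_t$ and $\ell=\log(T/\delta)\le L$, and apply a union bound over $t$. Since $\sqrt{2m_tL}+L\le\bar R_t$, the first claim follows. The second follows by counting. ∎

The conclusion can also be stated in units of cost. Suppose that the output at a minimizer of $q(\cdot;\varphi_0)$ has density at least $f_0$ between its $\varphi_0$- and $\varphi$-quantiles. Then the sample $\varphi_0$-quantile of the whole run exceeds $\min_\theta q(\theta;\varphi_0)$ by at most $(\varphi-\varphi_0)/f_0+\eta$. Only the density at that one decision matters.

Asymptotically, the band width and the range need not be known.

**Corollary 2** Fix $\Theta$ and $\varphi$. There is an algorithm with no other input that has the following property. Whenever A1 holds and $q(\cdot;u)$ is convex and bounded for all $u$ in some interval $[\varphi-b,\varphi]$ with $b>0$, with probability one

$$\sum_{t=1}^T\big(\varphi-F(q^*+1/t;\theta_t)\big)_+=O(\sqrt T\log^{13}T)\qquad\text{as }T\to\infty.$$

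*Proof.* For $m=2,4,8,\dots$, restart QO-SSP with horizon $m$ on the periods $m\le t<2m$. Give it the outputs $(Y_t+m)/(2m)$, band width $\min\{\varphi/2,m^{-1/4}\}$, tolerance $1/(4m^2)$, and $\delta=1/m$. In the original units, the tolerance is $1/(2m)\le1/t$.

For all large $m$, A2 holds and (12) is $O(\sqrt m\log^{13}m)$. The Borel–Cantelli lemma and a sum over the blocks complete the proof. ∎

The method also applies to other risk measures. Let $\rho$ be a convex, nondecreasing, $[0,1]$-valued functional on the nondecreasing functions $(0,1)\to[0,1]$. Examples are the distortion risk measures $\rho(g)=\int g\,d\nu$, with $\nu$ a probability measure on $(0,1)$, and their suprema. Extend quantile functions by zero to levels $u\le0$, and define

$$\rho^*=\inf_\theta\rho(q(\theta;\cdot)),\qquad r_\rho(\theta)=\inf\{\epsilon\in[0,1]:\rho(q(\theta;\cdot-\epsilon))\le\rho^*+\eta\}.$$

Thus $r_\rho(\theta)$ is the fraction of worst outcomes that must be replaced by zero to make $\theta$ optimal within $\eta$.

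**Theorem 2** Suppose that A1 holds, that $Y(\theta)\in[0,1]$, and that $q(\cdot;u)$ is convex for every $u\in(0,1)$. Then a version of QO-SSP satisfies $\sum_{t\le T}r_\rho(\theta_t)\le\sqrt{8\Gamma T}$ with probability at least $1-\delta$.

*Proof.* Set $p=b=1$ in the parameters of the algorithm, and redefine $q_\epsilon(\theta)=\rho(q(\theta;\cdot-\epsilon))$. These functions are convex, $[0,1]$-valued, and nonincreasing in $\epsilon$. They satisfy (3) with $\rho^*$ and $r_\rho$ in place of $q^*$ and $r$.

Let a reading apply $\rho$ to the empirical quantile function shifted by $\bar\epsilon$. The empirical quantile function is $u\mapsto q(\theta;U_{(\lceil nu\rceil)})$, so the reading is convex in $\theta$ for fixed uniforms. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990),

$$P\Big(\sup_u|U_{(\lceil nu\rceil)}-u|>(\epsilon''-\epsilon')/2\Big)\le2e^{-n(\epsilon''-\epsilon')^2/2}\le2e^{-L}.$$

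Outside this event, the reading lies between $q_{\epsilon''}$ and $q_{\epsilon'}$, so Lemma 1 holds.

Sections 3.1–3.3 use no other property of the model. Hence at most $2\Gamma/\epsilon^2$ periods have $r_\rho(\theta_t)>\epsilon$, for every $\epsilon\le1$. Integrating $\min\{T,2\Gamma/\epsilon^2\}$ gives the result. ∎

## 4 LOWER BOUNDS

We now show that both the $\sqrt{pT}$ term and the cost of a narrow band are necessary. All models below satisfy A1, and algorithms may be randomized.

**Theorem 3** Let $\varphi\ge1/2$, $\Theta=[-1,1]^d$, and $\eta<(10T)^{-2}$. There is an absolute constant $c_0>0$ such that, for every algorithm:

(i) if $T\ge d^2/p$, some model satisfying A2 for all $b<\varphi$ has $E[R_T]\ge c_0d\sqrt{pT}$;

(ii) for each $b\in(0,\varphi)$, some model satisfying A2 has $E[R_T]\ge c_0\min\{T,(p+b)/b^2\}$.

For fixed $d$, $\varphi\ge1/2$, and, say, $\eta=(10T)^{-3}$, Theorems 1 and 3 determine the minimax expected regret on the cube. Up to powers of $\log T$, it is

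$$\min\big\{T,\ \sqrt{pT}+(p+b)/b^2\big\}.$$

At a fixed level, a band of width $T^{-1/4}$ thus suffices for square-root regret, whereas a band of width $T^{-1/2}$ allows linear regret.

The proofs use the chain rule for Kullback–Leibler divergence and the bound $\mathrm{KL}\le\chi^2$. By Pinsker's inequality, divergence at most $1/8$ implies total variation distance at most $1/4$.

*Proof of (i).* We embed the standard hypercube construction for linear bandits (Lattimore and Szepesvári 2020, Chapter 24). Let $s=\sqrt{p/T}/16$ and $v\in\{-s,s\}^d$, so that $|v^\top\theta|\le p/16$. Let the output lie in $[0,1]$, with

$$F(y;\theta)=\varphi+p(y-1/2)+v^\top\theta,\qquad0\le y<1.$$

For $u\le\varphi$, the quantile $q(\theta;u)=(1/2+(u-\varphi-v^\top\theta)/p)_+$ is convex. Moreover $q^*=1/2-ds/p$, so

$$r(\theta)\ge ds-v^\top\theta-p\eta\ge s\,\#\{i:v_i\theta^{(i)}\le0\}-p\eta,$$

where $\theta^{(i)}$ is the $i$th coordinate of $\theta$.

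Changing one sign of $v$ alters only the atoms at 0 and 1. Each has mass at least $7p/16$ and changes by at most $2s$. The divergence over $T$ periods is therefore at most $19Ts^2/p\le1/8$. For uniformly random $v$, it follows that $P(v_i\theta_t^{(i)}\le0)\ge3/8$ for all $i$ and $t$. The average regret is at least $3dsT/8-p\eta T\ge d\sqrt{pT}/100$. ∎

The remaining proofs share an argument. Take $4T$ models $P_v$ with disjoint sets $\mathcal N_v\subset\Theta$, together with a reference model. Under the reference model, some $\mathcal N_v$ is visited within $T$ periods with probability at most $1/4$. Fix that $v$, and let $\sigma\le T$ be a stopping time for the sequence of decisions.

The probability of avoiding $\mathcal N_v$ through period $\sigma$ does not depend on the output laws on $\mathcal N_v$. We may therefore replace those laws by the reference laws. If the two histories up to the choice of $\theta_\sigma$ are then within total variation distance $1/4$, we obtain

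$$P_v(\theta_1,\dots,\theta_\sigma\notin\mathcal N_v)\ge1/2.\tag{20}$$

*Proof of (ii).* Let $\varrho=1/(10T)$, $g(\theta)=|\theta^{(1)}-v|/2$, and $\mathcal N_v=\{g<\varrho\}$. There are $4T$ values of $v\in[-1,1]$ for which these sets are disjoint.

If $b\le p/4$, define the model by

$$q(\theta;u)=\min\Big\{1,\ \max\big\{g(\theta)\varrho^{(\varphi-u)/b},\ \varrho\min\{g(\theta),\varrho\}\big\}\Big\}.$$

On the band, this equals the convex function $g(\theta)\varrho^{(\varphi-u)/b}$, and $q^*=0$. Outside $\mathcal N_v$, the output is at least $\varrho^2>\eta$, so $r(\theta)=\varphi$.

For such $\theta$, let $a=\log g(\theta)/\log\varrho\in[0,1]$. The variable $\log Y(\theta)/\log\varrho$ has density $b$ on $(0,2)$, mass $p-ba$ at 0, and mass $\varphi-2b+ba$ at 2. Take $a=0$ for the reference law. The divergence per observation is at most

$$b^2/(p-b)+b^2/(\varphi-2b)\le4b^2/p.$$

Only $\sigma-1$ observations precede $\theta_\sigma$, so (20) holds with $\sigma=\min\{T,\lceil p/(32b^2)\rceil\}$.

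If $b>p/4$, let $Y(\theta)=g(\theta)$ with probability $\min\{1,p+2b\}$, and $Y(\theta)=\min\{g(\theta),\varrho\}$ otherwise. The quantiles on the band equal $g$, and again $r=\varphi$ outside $\mathcal N_v$. There the output equals $\varrho$ except with probability at most $6b$. With the constant output $\varrho$ as reference, (20) holds for $\sigma=\min\{T,\lceil1/(24b)\rceil\}$.

In both cases, $E[R_T]\ge\varphi\sigma/2\ge c_0\min\{T,(p+b)/b^2\}$. ∎

Our last example explains why the threshold recursion needs convexity. It resembles posted-price problems, in which overshooting is much more costly than undershooting (Kleinberg and Leighton 2003). Let $\Theta=[0,1]$, $\varphi=1/2$, and $\epsilon=T^{-1/3}/4$. For $v\in[0,1/2]$, let

$$Y(\theta)=\begin{cases}\theta&\text{with probability }1/2-\epsilon I\{\theta<v\},\\1&\text{otherwise.}\end{cases}\tag{21}$$

All quantile functions are quasi-convex, and $q^*=v$. An algorithm that is told $q^*$ has zero regret. The offline problem is also easy: $\theta=0$ has shortfall at most $\epsilon$, and bisection finds a decision with zero shortfall from $\widetilde O(\epsilon^{-2})$ observations.

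**Proposition 1** If $\eta<(10T)^{-2}$, every algorithm has $E[R_T]\ge T^{2/3}/8$ on some model of the form (21).

*Proof.* Choose $4T$ disjoint intervals $\mathcal N_v=[v,v+\eta]$. The shortfall is $\epsilon$ to the left of $\mathcal N_v$ and $1/2$ to its right. Let the reference model use probability $1/2-\epsilon$ at every decision. An observation to the left of $\mathcal N_v$ contributes no divergence, and one to the right contributes at most $4\epsilon^2$.

Let $n=\lceil1/(32\epsilon^2)\rceil$. Let $\sigma$ be the period of the $n$th decision to the right of $\mathcal N_v$, or $T$ if there is no such period. Then (20) holds. On that event, $R_T\ge\min\{n/2,\epsilon T\}\ge T^{2/3}/4$. ∎

## 5 CONCLUSIONS

We have shown that a black-box system with independently sampled outputs can be tuned online with square-root regret whenever its quantile functions are bounded and convex on a band of levels. No density, moment, or smoothness condition is needed, and the optimal value need not be known. In fixed dimension, for $\varphi\ge1/2$ and small tolerances, the dependence on the horizon, the tail probability, and the band width is optimal up to logarithmic factors.

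The dependence on dimension is not settled. The leading term lies between $d\sqrt{pT}$ and $d^{3/2}\sqrt{pT}$, up to logarithms, and we have not shown that the factor $d^3$ in the second term is necessary. The constants and logarithmic powers in QO-SSP are large, and we report no numerical experiments. Our bounds concern the entire run and do not improve on final-iterate rates for smooth, strongly convex problems. A practical version of the algorithm and an extension to dependent steady-state outputs remain to be developed.
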